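# POLYNOMIALLY MANY FACE QUERIES SUFFICE FOR SMOOTH STRONGLY CONVEX PROGRAMS AND SMALLEST ENCLOSING ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P\subseteq\mathbb R^n$ be a polyhedron in standard form with arbitrary real coefficients, and let $f$ be a convex function whose set of minimizers on $P$ is nonempty and bounded. A *face query* turns some inequalities of $P$ into equations, drops the others, and returns an exact minimizer of $f$. Suppose that the curvature of $f$ lies between a known positive semidefinite form and $\kappa$ times that form. We give a deterministic algorithm that minimizes $f$ over $P$ exactly with

$$O\big(n^{10}\log^2 n+n^2(\log\log 4\kappa)^2\big)$$

face queries. It also uses function and gradient evaluations, real arithmetic operations (including square roots), and calls to a linear programming solver, in a number polynomial in $n$ and $\log\kappa$. The function is a black box, and the bounds depend neither on the coefficients of $P$ nor on any nondegeneracy margin. For self-concordant $f$ with a Hessian oracle, $O(n^{10}\log^2n)$ face queries suffice, and the other work is polynomial in $n$ and the initial optimality gap.

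As an application, the smallest ellipsoid containing $n$ points that affinely span $d$-space is found exactly with polynomially many arithmetic operations, linear programs, and calls to Welzl's primitive (the smallest ellipsoid *through* given points). The bounds previously obtained from the theory of LP-type and abstract optimization problems are exponential in $d$.

**Key words.** abstract optimization problem, convex programming, active set, smallest enclosing ellipsoid, self-concordant function, arithmetic model

**AMS subject classifications.** 68Q25, 68U05, 90C25, 90C60

## 1. Introduction.

**Three convex optimization problems.** The difficulty in solving a convex program exactly has an analytic part and a combinatorial part. The analytic part is to optimize once the tight constraints are known. The combinatorial part is to find out which constraints these are. This paper is about the second part. Our model problem is the following.

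> **(SMOOTH)** Given a pointed polyhedron, specified by $n$ halfspaces, and a function $f$ with $\alpha I\preceq\nabla^2f\preceq\kappa\alpha I$ for known $\alpha>0$ and $\kappa\ge1$, find the minimizer of $f$ in the polyhedron.

We also treat two relatives of the smallest enclosing ball problem.

> **(MINELL)** Given $n$ points that affinely span $d$-space, find the ellipsoid of smallest volume containing them.

> **(BREGBALL)** Given points $p_1,\dots,p_n$ and a function $F$ satisfying the curvature bounds above, find the center $c$ that minimizes $\max_i D_F(p_i,c)$, where $D_F(p,c)=F(p)-F(c)-\nabla F(c)^T(p-c)$.

The solutions are in general irrational, so an exact algorithm has to delegate the analytic part to a primitive. We use a *face query*, which solves the problem with a chosen set of constraints held tight and all others ignored. Trying every set takes $2^n$ queries. We ask how many are really needed, as a function of $n$ and not of the sizes of the input numbers.

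Gärtner [10] introduced *abstract optimization problems* (AOPs) to address this question for smallest enclosing balls and for the distance between polytopes. He builds an improvement oracle from a short sequence of face queries, and shows that $e^{O(\sqrt n)}$ expected calls to any such oracle suffice. The method is not tied to quadratic objectives. He also shows that a deterministic algorithm needs $2^n-1$ calls if the oracle is all it can see, and he points out that this need not say much about concrete problems.

We show that for the three problems above the answer is polynomial, without randomization. (For **SMOOTH** and **BREGBALL** there is a $\log\log\kappa$ term as well.) The algorithm knows the polyhedron, but it accesses the objective only through oracles.

Approximation does not lead to such a bound. A constraint may be tight at the optimum with an arbitrarily small multiplier, or slack by an arbitrarily small amount. No accuracy fixed in advance separates the two cases.

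Our proof rests on one observation. Consider the optimality gaps of the faces of the polyhedron. They can have exponentially many orders of magnitude. However, for any $f$ in our class, the *logarithms of their ratios* have only polynomially many. Thus an algorithm that moves between optima of faces can square its rate of progress only polynomially often. We square the rate by extrapolating upper bounds on the optimal primal and dual variables, and we charge each failed extrapolation to one of these variables.

Section 2 fixes the model and recalls two tools. Section 3 states the results and derives the applications. Section 4 contains the algorithm and its analysis, and Section 5 discusses what remains open. We first review related work.

**Abstract frameworks.** The subexponential bounds go back to Kalai [14], to Matoušek, Sharir & Welzl [16], and to Gärtner [10]. Hansen & Zwick [13] recently improved the constant in the exponent for acyclic unique sink orientations of cubes. Gärtner & Schurr [12] showed that face queries to strictly convex quadratic programs give rise to unique sink orientations. For general acyclic orientations, Baligács, Disser & Mosis [4] have proved a lower bound of $n^{\Omega(\log n)}$ queries. Our algorithm uses numerical information that these frameworks discard.

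**Linear and convex programming.** For nonlinear objectives, known bounds on the time to identify the tight constraints typically depend on a strict complementarity margin; see, e.g., [19]. The closest earlier result free of such parameters that we know is due to Végh [23]. He treats separable convex objectives on flow polyhedra, with oracles that include the solution of equality-constrained problems. Cui, Li & Miao [6] treat separable quadratic objectives, in time that depends on the encoding length of the constraint matrix. We need neither separability nor any assumption on the matrix.

We do call a linear programming solver. This is natural, since linear programming reduces to the quadratic case [8]. A strongly polynomial algorithm for linear programming was announced by OpenAI in 2026; see [26] for an account and a further development. None of our proofs depends on it. Any algorithm that solves real linear programs with polynomially many arithmetic operations turns our LP calls into polynomially many arithmetic operations.

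**Smallest enclosing ellipsoid.** Welzl [24] solves **MINELL** in expected time linear in $n$, given a primitive for the smallest ellipsoid through at most $d(d+3)/2$ points. For $d=2$ the primitive is studied in [11]. The general bounds of [10, 16] are at best subexponential in the combinatorial dimension $d(d+3)/2$, and hence still exponential in $d$. Approximate solutions can be found in polynomial time [15, 21], but they do not determine which points support the ellipsoid.

## 2. Basics and Terminology.

**The model.** We count arithmetic operations $+,-,\times,/,\sqrt{\ }$ and comparisons on real numbers, and make no claim about encoding lengths. An *LP call* solves a linear program with $O(n)$ variables and constraints. It returns a basic optimal solution, that is, one given by Cramer's rule for a square subsystem, or it reports infeasibility or unboundedness. Logarithms are binary, and $n\ge2$.

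Let $A$ be a real matrix with $n$ columns and at most $n$ rows. Put

$$L=\{x\mid Ax=b\},\qquad T=\ker A,\qquad P=\{x\in L\mid x\ge0\}.$$

For $S\subseteq\{1,\dots,n\}$, let $L_S$ and $T_S$ consist of the elements of $L$ and $T$ that vanish on $S$. We write $Z(x)=\{i\mid x_i=0\}$.

**Two tools.** The first is the barycentric spanner construction of Awerbuch & Kleinberg [3].

LEMMA 2.1. *Given $O(n)$ vectors that span a space of dimension at most $n$, polynomially many arithmetic operations suffice to select a basis among them in which every given vector has all its coefficients in $[-2,2]$.*

The second is the ellipsoid method, in a form that does not depend on the shape of the feasible region.

LEMMA 2.2. *Let $R\subseteq\mathbb R^n$ be a nonempty polytope with $O(n)$ constraints, let $f$ be convex and differentiable on $R$, and let $0<\varepsilon<1/2$. A point $y\in R$ with*

$$f(y)-\min_Rf\le\varepsilon\,(\max_Rf-\min_Rf)$$

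*can be found with $O(n)$ LP calls, $O(n^2\log(n/\varepsilon))$ evaluations of $f$ and $\nabla f$ in $R$, and $n^{O(1)}\log(1/\varepsilon)$ operations. Values of $f$ are only compared with each other.*

*Proof.* Find the affine hull of $R$ by LP calls and work inside it. Let $k$ be its dimension, and pick $y_0\in R$. For $j=1,\dots,k$, choose a nonzero linear form $\ell_j$ that vanishes on $y_i-y_0$ for all $i<j$, and let $y_j\in R$ maximize $|\ell_j(y-y_0)|$.

The inequalities $|\ell_j(y-y_0)|\le|\ell_j(y_j-y_0)|$ define a parallelepiped containing $R$. Its volume is $2^kk!$ times that of the simplex $y_0\dots y_k\subseteq R$. This gives an ellipsoid containing $R$ whose volume is at most $n^{O(n)}\operatorname{vol}R$. The standard volume analysis of the ellipsoid method [5, Section 5.2], started from this ellipsoid, yields the claim. □

## 3. Convex Programs with a Face Oracle.

DEFINITION 3.1. *A* convex program *consists of $A$, $b$, and a convex function $f:L\to\mathbb R\cup\{\infty\}$ whose minimum $f^*$ on $P$ is finite and is attained on a bounded set. The function is accessed through two oracles.*

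* *The* face oracle *$\Psi(S)$ returns a minimizer of $f$ on $L_S$, or "none" if $f$ does not attain a finite minimum there.*
* *The* evaluation oracle *returns $f(x)$ and, where it exists, a vector $\nabla f(x)$ representing the derivative of $f$ along $T$.*

*The* gap *of $x\in L$ is $\delta(x)=f(x)-f^*$. A point $x\in P$ is* basic *if it minimizes $f$ on $L_{Z(x)}$.*

The point $\Psi(S)$ may have negative coordinates. Our algorithms use values of $f$ only in comparisons with each other.

DEFINITION 3.2. *Let $M$ be a matrix with $n$ columns and at most $n$ rows, and write $|h|=\|Mh\|_2$. Let $\kappa\ge1$. The function $f$ is* $(M,\kappa)$-regular *on a convex set $U\subseteq L$ if it is finite and differentiable at every point of $U$, and for all $x,y\in U$,*

$$\tfrac12|y-x|^2\le f(y)-f(x)-\nabla f(x)^T(y-x)\le\tfrac\kappa2|y-x|^2 .\tag{1}$$

The matrix $M$ may be singular and arbitrarily ill conditioned. Throughout, put

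$$\sigma=n^4\log n+\log\log4\kappa .$$

Here are the main results. Their proofs are in Section 4.

THEOREM 3.3. **(Regular functions)** *Suppose $f$ is $(M,\kappa)$-regular on $L$, with $M$ and $\kappa$ given. A deterministic algorithm finds an exact minimizer of $f$ on $P$ with*

* *$O(n^2\sigma^2)$ calls to $\Psi$,*
* *$O(n^2\sigma^2+n^3\sigma\log(n\kappa))$ evaluations,*
* *$O(n\sigma^3)$ LP calls,*

*and a number of arithmetic operations polynomial in $n$ and $\log\kappa$.*

A convex $C^3$ function on an open convex subset of $\mathbb R^n$ is *self-concordant* if $|D^3f[h,h,h]|\le2(D^2f[h,h])^{3/2}$ and $f$ tends to infinity at the boundary of its domain. We set it to $\infty$ elsewhere.

THEOREM 3.4. **(Self-concordant functions)** *Suppose $f$ is self-concordant, the evaluation oracle also returns the Hessian, and a point $x_0\in P$ with $f(x_0)<\infty$ is given. A deterministic algorithm finds an exact minimizer of $f$ on $P$ with $O(n^{10}\log^2n)$ calls to $\Psi$, and with $(1+\delta(x_0))\,n^{O(1)}$ evaluations, LP calls and arithmetic operations.*

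We now apply these theorems to the three problems of the introduction.

For **SMOOTH**, write the polyhedron as $\{y\mid Gy\le e\}$, where $G$ has full column rank. Pass to the slack variables $x=e-Gy$ and take $M=\sqrt\alpha\,(G^TG)^{-1}G^T$. Then Theorem 3.3 applies, and $\Psi(S)$ minimizes $f$ with the constraints in $S$ held as equations.

For **BREGBALL** we use the usual dual [18]. Minimize

$$f(\lambda)=F\Big(\sum\lambda_ip_i\Big)-\sum\lambda_iF(p_i)$$

over the unit simplex. This function is $(M,\kappa)$-regular when $M^TM$ is $\alpha$ times the Gram matrix of the points. With $c=\sum\lambda_ip_i$, the $i$th partial derivative is $-D_F(p_i,c)$ plus a term independent of $i$. So a face query asks for a point in the affine hull of some of the $p_i$ that has the same divergence from all of them.

At an optimal $\lambda$, every $p_i$ with $\lambda_i>0$ has the largest divergence from $c$. The identity

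$$\sum\lambda_iD_F(p_i,c')=\sum\lambda_iD_F(p_i,c)+D_F(c,c')$$

then shows that $c$ is the best center. Thus the bounds of Theorem 3.3 hold for **BREGBALL**.

For quadratic $f$ we have $\kappa=1$, and $\Psi$ is a linear system. In particular, the two geometric problems of [10] need only polynomially many operations and LP calls. The main application is the following.

THEOREM 3.5. **MINELL** *can be solved exactly and deterministically with $n^{O(1)}$ arithmetic operations and LP calls, and $O(n^{10}\log^2n)$ calls to the following primitive: given at most $d(d+3)/2$ of the points, return the smallest ellipsoid having them on its boundary, or report that there is no smallest one.*

*Proof.* We use the classical dual problem [21]. Let

$$q_i=(p_i,1)\in\mathbb R^{d+1},\qquad V(\lambda)=\sum\lambda_iq_iq_i^T .$$

Minimize $f(\lambda)=-\ln\det V(\lambda)$, defined where $V(\lambda)\succ0$, subject to $\lambda\ge0$ and $\sum\lambda_i=d+1$. This function is self-concordant [17]. Its gradient and Hessian are rational in $\lambda$, and comparing two of its values means comparing two determinants. Start at the uniform vector $\lambda^0$. Every feasible $\lambda$ satisfies $\lambda\le n\lambda^0$, so $\delta(\lambda^0)\le(d+1)\ln n$.

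It remains to implement $\Psi$ and to read off the answer. For an ellipsoid $E=\{p\mid(p-c)^TQ(p-c)\le1\}$, define $X_E\succ0$ by

$$(p,1)^TX_E\,(p,1)=\frac{d\,(p-c)^TQ(p-c)+1}{d+1}.$$

Then $\det X_E$ is a constant times $(\operatorname{vol}E)^{-2}$. Also, $q_i^TX_Eq_i\le1$ exactly when $p_i\in E$, with equality exactly on the boundary.

Suppose $\sum\lambda_i=d+1$ and $V=V(\lambda)\succ0$. The minimum of $(p,1)^TV^{-1}(p,1)$ over $p$ is $1/V_{d+1,d+1}=1/(d+1)$. Hence $V^{-1}=X_E$ for an ellipsoid $E$. By the inequality of arithmetic and geometric means,

$$\operatorname{tr}(VX_{E'})\le d+1\quad\Longrightarrow\quad\operatorname{vol}E'\ge\operatorname{vol}E,\ \text{ with equality only for }E'=E.\tag{2}$$

Let $J$ be the complement of $S$. A point $\lambda\in L_S$ with $V\succ0$ minimizes $f$ on $L_S$ if and only if $q_i^TV^{-1}q_i$ is constant for $i\in J$. Since $\sum\lambda_iq_i^TV^{-1}q_i=d+1$, the constant is $1$. In that case $E$ passes through the points indexed by $J$, and by (2) it is the unique smallest ellipsoid that does so.

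To answer $\Psi(S)$, we therefore obtain $E$ from the primitive and solve the linear system

$$\sum_{i\in J}\lambda_iq_iq_i^T=X_E^{-1}.$$

Any solution has $\sum\lambda_i=\operatorname{tr}(X_EX_E^{-1})=d+1$ and is a minimizer. If either step fails, the answer is "none".

The condition that $p_i$ lies on the boundary of $E$ says that $q_iq_i^T$ is orthogonal to the nonzero matrix $X_E-e_{d+1}e_{d+1}^T$. So we may first replace $J$ by a subset for which the $q_iq_i^T$ form a basis of their span. If this subset has more than $d(d+3)/2$ elements, it spans all symmetric matrices and no ellipsoid exists.

Finally, an optimal $\lambda\ge0$ satisfies $q_i^TV^{-1}q_i\le1$ for all $i$. So its ellipsoid $E$ contains all the points, and by (2) it is the smallest one that does. Theorem 3.4 gives the bounds. □

## 4. Bounds for Convex Programs with a Face Oracle.

We first prove the lemma on orders of magnitude. Then we give an algorithm that needs regularity only near the optimum. Both main theorems follow from it.

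### 4.1. There Are Few Scales.

DEFINITION 4.1. *Let $\xi\in\mathbb R^N$. A real number is* $(\xi,D)$-simple *if it equals $p(\xi)/q(\xi)$, where $q(\xi)\ne0$ and $p,q$ are integer polynomials, each of degree at most $D$ and with absolute coefficient sum at most $2^D$. The* scale *of a number $r\ge2$ is $\lfloor\log\log r\rfloor$.*

Squaring a number raises its scale by one.

The next lemma is a multiplicative counterpart of the lemma of Goemans used in Radzik's analysis of Newton's method [20]. It can also be viewed as a quantitative form of the bound on the rank of a valuation by the transcendence degree [1].

LEMMA 4.2. *Let $N,D,\Gamma\ge2$ and $\xi\in\mathbb R^N$. The numbers $r\ge2$ that lie within a factor $\Gamma$ of some $(\xi,D)$-simple number have only $O(N^2\log(ND)+\log\log2\Gamma)$ different scales.*

*Proof.* Let $k=N+2$, and let $E=2^e$ be the least power of two greater than $(4kD)^{N+1}$. We claim that there are no simple numbers $r_j=p_j(\xi)/q_j(\xi)$, $j=1,\dots,k$, with $r_1\ge2$ and $r_{j+1}\ge r_j^E$.

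Suppose there are. By induction, $r_j\ge2\prod_{i<j}r_i^{E-1}$. Consider the $E^k$ products $\prod r_j^{a_j}$ with $0\le a_j<E$, ordered by $\sum a_jE^{j-1}$. Each is at least twice its predecessor. Hence their $2^{E^k}$ subset sums are distinct.

Multiply these sums by $\prod q_j(\xi)^{E-1}$, and put $W=kED$. Each result is the value at $\xi$ of an integer polynomial of degree at most $W$ whose absolute coefficient sum is at most $E^k2^W\le2^{2W}$. Such a polynomial has at most $(2W)^N$ coefficients, each with at most $2^{4W}$ possible values. So there are at most $2^{(4W)^{N+1}}$ such polynomials. This gives

$$E^{N+2}\le(4kD)^{N+1}E^{N+1},$$

contrary to the choice of $E$. The claim follows.

If the scale of $r'$ exceeds that of $r$ by at least $e+1$, then $r'\ge r^E$. Thus the simple numbers that are at least $2$ have at most $(k-1)(e+1)=O(N^2\log(ND))$ scales.

Now let $r\ge\Gamma^2$ be within a factor $\Gamma$ of a simple number. That number lies between $\sqrt r$ and $r^2$, so the two scales differ by at most one. The numbers $r<\Gamma^2$ have $O(\log\log2\Gamma)$ scales. □

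We always apply the lemma with $N=O(n^2)$ and $D=O(n\log n)$, and then simply say *simple in $\xi$*. This value of $D$ covers determinants of order $O(n)$ whose entries are polynomials in $\xi$ of bounded degree and coefficient sum $n^{O(1)}$. It also covers the quadratic expressions in Cramer solutions, and the ratios of two such expressions, that occur below. For $\Gamma=(n\kappa)^{O(1)}$, the lemma gives $O(\sigma)$ scales.

### 4.2. The Algorithm for Regular Functions.

Put

$$C=(4n\kappa)^5 .$$

THEOREM 4.12 at the end of this subsection is proved under the following hypothesis.

> **(H)** There are a minimizer $x^*$ of $f$ on $P$ and a radius $0<\rho\le\infty$ such that $f$ is $(M,\kappa)$-regular on $U=\{y\in L\mid|y-x^*|\le\rho\}$. We are given $M$, $\kappa$, and a point $x_0\in P$ whose gap $\delta_0$ satisfies $C^2\delta_0\le\rho^2$.

The algorithm does not know $x^*$ or $\rho$. We build it in stages: first routines for estimating the gap and reaching a basic point, then bounds on the optimal solution, and then the main loop. The main loop uses a subroutine JUMP, which we implement last.

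**Getting started.** Using $n$ LP calls, delete the coordinates that vanish on all of $P$. They are added to $S$ in every face query. Thus we may assume that each coordinate is positive somewhere on $P$, with $n$ remaining an upper bound on all dimensions.

The optimality conditions give a vector $s^*\ge0$ with $s^{*T}x^*=0$ and $\nabla f(x^*)^Th=s^{*T}h$ for all $h\in T$. By (1),

$$s^{*T}y+\tfrac12|y-x^*|^2\le\delta(y)\le s^{*T}y+\tfrac\kappa2|y-x^*|^2\qquad(y\in U).\tag{3}$$

Call $y\in P$ *good* if $\delta(y)\le\delta_0$. A good point lies in $U$. Otherwise the segment from $x^*$ to $y$ would contain a point at distance $\rho$ from $x^*$, and that point would have gap at least $\rho^2/2>\delta_0$. Hence

$$|y-x^*|^2\le2\delta(y)\qquad\text{for good }y.\tag{4}$$

Below, (1) and (3) are applied only to points with $|y-x^*|^2\le C^2\delta_0$, and these lie in $U$.

LEMMA 4.12's proof needs gaps that we can compute, and the next lemma provides them up to a bounded factor.

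LEMMA 4.3. *Given a good point $x$, one evaluation and $O(\sigma)$ LP calls suffice either to recognize that $x$ is optimal, or to compute a number $g(x)>0$ with*

$$2\delta(x)\le g(x)\le32n^2\kappa^2\delta(x).$$

*Proof.* For $t\ge0$, let

$$\psi(t)=\max\{-\nabla f(x)^Th\mid x+h\in P,\ \|Mh\|_\infty\le t\}.$$

If $x$ is optimal, then $\psi\equiv0$. Otherwise write $\delta=\delta(x)>0$ and $\bar t=\sqrt{2\delta}$. By (4), the choice $h=x^*-x$ is feasible for $\psi(\bar t)$, so $\psi(\bar t)\ge\delta$. Conversely, every $h$ feasible for $\psi(\bar t)$ satisfies

$$0\le\delta(x+h)\le\delta+\nabla f(x)^Th+n\kappa\delta .$$

Therefore $\delta\le\psi(\bar t)\le2n\kappa\delta$.

The function $\psi$ is concave and nondecreasing, with $\psi(0)\ge0$. So it is finite and positive for $t>0$, and $\psi(t)/t$ is nonincreasing. In particular, $\psi(1)=0$ is a test for optimality. There is a unique $t^*>0$ with $\psi(t^*)=t^{*2}/2$, and the bounds on $\psi(\bar t)$ give

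$$\bar t\le t^*\le2n\kappa\bar t .$$

It suffices to find $t\in[t^*,2t^*]$ and return $g(x)=t^2$.

The feasible region of the LP dual to $\psi(t)$ does not depend on $t$. A basic optimal dual solution at $t$ yields a line $t'\mapsto\alpha+\beta t'$, with $\alpha,\beta\ge0$, that lies above $\psi$ and touches it at $t$. This line meets the parabola $t'^2/2$ at

$$\nu(t)=\beta+\sqrt{\beta^2+2\alpha}\ \ge\ t^* .$$

The number $\nu(t)^2$ is within a factor $4$ of $\beta^2+2\alpha$, which is simple in $(A,M,x,\nabla f(x))$. Also $\nu(t^*)=t^*$.

Put $t_1=\nu(1)$ and $t_{k+1}=\nu(t_k)$, and stop as soon as $\psi(t_k)\ge t_k^2/4$. Since $t_k\ge t^*$, we have

$$t^{*2}/2\le\psi(t_k)\le t_kt^*/2 .$$

So $t_k\le2t^*$ when we stop, and $r_k=(t_k/t^*)^2$ exceeds $2$ as long as we do not.

Moreover, $\psi(t_k)\le t_k^2/2$ implies $t_{k+1}\le t_k$. Hence $t_{k+1}^2/2\le\psi(t_k)\le t_kt^*/2$, which means $r_{k+1}\le\sqrt{r_k}$. The numbers $r_k$ before termination thus have distinct scales. Each is within a factor $4$ of a simple number, and Lemma 4.2 bounds their count. □

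Whenever this procedure recognizes an optimal point, the whole algorithm stops and returns it. We may therefore assume that all points passed to it are nonoptimal. Define the *level* of $x$ as $\mu(x)=2n\kappa\,g(x)$. Then

$$\delta(x)\le\mu(x)\le C\delta(x).\tag{5}$$

The next routine is essentially the inner loop of Wolfe's method [25], which also underlies the improvement oracle of [10].

LEMMA 4.4. *Given a good point $y$, a procedure* SNAP *finds a basic point $x$ with $f(x)\le f(y)$. It uses $O(n)$ face queries, evaluations and LP calls, once $g_0=g(x_0)$ is known.*

*Proof.* Let $S=Z(y)$ and $z=\Psi(S)$. If $z\ge0$, return $z$, which is basic. Otherwise, move from $y$ towards $z$ until another coordinate becomes zero, and repeat. By convexity $f$ does not increase, and there are at most $n+1$ rounds.

If the oracle answers "none", we use instead a point $z\in L_S$ with $f(z)<f^*$. Such a point is necessarily outside $P$, and it can be found as follows. Let $r^2=8n\kappa g_0$. By an LP call, find $h\in T_S$ with

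$$\|Mh\|_\infty\le r,\qquad\nabla f(y)^Th=-r^2/2 .$$

For $z=y+h/(2n\kappa)$, inequality (1) gives $f(z)\le f(y)-g_0<f^*$.

To see that $h$ exists, suppose it does not. Then $\nabla f(y)^Th>-r^2/2$ for all $h\in T_S$ with $|h|\le r$. In particular, $\nabla f(y)$ is orthogonal to $T_S\cap\ker M$. By (1), $f$ is bounded, and hence constant, on every line in $U$ with a direction in that subspace.

The set $\{y+h\mid h\in T_S,\ |h|\le r\}$ is compact modulo these lines, so $f$ attains a minimum on it. By (1), $f(y+h)>f(y)$ when $|h|=r$. The minimum is therefore a local minimum of $f$ on $L_S$, and so a global one. This contradicts the answer "none". □

We can now state the observation from the introduction. Although $f$ need not be algebraic, its gaps are comparable to those of one quadratic function. The unknown vectors $x^*$ and $s^*$ simply become additional parameters.

LEMMA 4.5. *The ratios $\mu(x)/\mu(x')\ge2$, over all nonoptimal good basic points $x$ and $x'$, have $O(\sigma)$ different scales.*

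*Proof.* Put $m(y)=s^{*T}y+\frac12|y-x^*|^2$. By (3), $m\le\delta\le\kappa m$ on $P\cap U$.

Let $x$ be good and basic, and let $y$ minimize $m$ on $P\cap L_{Z(x)}$. The minimum is attained because $m$ is a quadratic function bounded below on a polyhedron [9]. We have $m(y)\le m(x)\le\delta(x)\le\delta_0$, so $y\in U$. Since $x$ is basic,

$$m(y)\le\delta(x)\le\delta(y)\le\kappa\,m(y).\tag{6}$$

The point $y$ also minimizes $m$ on the affine space $L_{Z(y)}$. The optimality conditions for this problem form a solvable linear system of size $O(n)$, and every solution gives the same value of $m$. Choosing a solution by Cramer's rule shows that $m(y)$ is simple in

$$\xi=(A,b,M,x^*,s^*).$$

By (5) and (6), every ratio in the statement is within a factor $\kappa C$ of a number that is simple in this one vector $\xi$. Now apply Lemma 4.2. □

**Boxes.** We keep track of what is known about $x^*$ and $s^*$ by upper bounds. They play the part of the max central path in [2].

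DEFINITION 4.6. *A* box of level $\mu>0$ *is a pair $(u,v)$ of positive vectors with $u_iv_i=\mu$ for all $i$. It is* valid *if $x^*\le u$ and $s^*\le v$.*

LEMMA 4.7. *Let $x$ be good and nonoptimal, with $g(x)$ known.*

*(i) A procedure* BOX *computes a valid box of level $\mu(x)$ with $n$ LP calls.*

*(ii) A procedure* DESCEND *computes $y\in P$ with $\delta(y)\le C^{-3}\mu(x)$. It uses $O(n)$ LP calls and $O(n^2\log(n\kappa))$ evaluations.*

*Proof.* Write $g=g(x)$ and $\mu=\mu(x)$, and let

$$R=\{y\in P\mid\|M(y-x)\|_\infty\le\sqrt g,\ \ \nabla f(x)^T(y-x)\le g\}.$$

By (4) and convexity, $x^*\in R$. For $y\in R$, inequality (1) gives

$$\delta(y)\le g/2+g+n\kappa g/2\le\mu .$$

The set $R$ is bounded. Otherwise it would contain a ray from $x^*$, on which $f$ is bounded and hence nonincreasing, so the set of minimizers would be unbounded. Lemma 2.2 now gives (ii).

For (i), let $u_i=\max_{y\in R}y_i$ and $v_i=\mu/u_i$. We have $u_i>0$ because $R$ contains all points of $P$ sufficiently close to $x$. Clearly $x_i^*\le u_i$. At a point $y\in R$ with $y_i=u_i$, inequality (3) gives $s_i^*u_i\le s^{*T}y\le\mu$. □

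We want successive boxes to be nested. Let $(u,v)$ and $(u',v')$ be valid boxes of levels $\mu\ge\mu'$. The procedure NEST replaces each $u_i'$ by the nearest number in the interval $[\mu'/v_i,\,u_i]$, and then sets $v_i'=\mu'/u_i'$.

The result has level $\mu'$ and satisfies $u'\le u$ and $v'\le v$. It is still valid, since any bound that was lowered has become equal to the corresponding bound in $(u,v)$.

**The main loop.** The following lemma is a converse of Lemma 4.7(i). It turns a box into a point. We postpone its proof.

LEMMA 4.8. *A procedure* JUMP *takes any box of level $\mu\le C\delta_0$. With one face query and one LP call, it returns either a point $y\in P$ or "fail". If the box is valid, it returns a point with $\delta(y)\le C\mu$.*

So we can make progress by guessing a much smaller valid box. Let $B^\circ=(u^\circ,v^\circ)$ be an earlier box and $B=(u,v)$ the current one, and let $\theta<1$ be the ratio of their levels. For each $i$ we have

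$$\frac{u_i}{u_i^\circ}\cdot\frac{v_i}{v_i^\circ}=\theta ,$$

so one of the two factors is at most $\sqrt\theta$. The procedure GUESS$(B,B^\circ)$ picks, for each $i$, one bound with such a factor and multiplies it by $\theta^2$. The other bound is left unchanged. The guessed box has $\theta^2$ times the level of $B$.

Long steps of a related kind appear in the layered least squares method [22], the look-ahead Newton method [7], and the trial steps of [23].

```
SOLVE(x₀)
 1  compute g(x₀);  x ← SNAP(x₀);  B ← BOX(x)
 2  loop                                       ▷ one phase
 3      B° ← B
 4      x ← SNAP(DESCEND(x));  B ← NEST(BOX(x), B)
 5      loop
 6          θ ← level(B) / level(B°)
 7          y ← JUMP(GUESS(B, B°))
 8          if y = "fail" or f(y) > f(x)
 9              then end the phase
10          x′ ← SNAP(y)
11          if μ(x′) > θ·μ(x)
12              then end the phase
13          x ← x′;  B ← NEST(BOX(x), B)
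```

The level of each new basic point is computed by Lemma 4.3, which also detects optimality.

**The analysis.** After each update, $x$ is good and basic, and $B$ is a valid box of level $\mu(x)$. The bounds $u_i$ and $v_i$ never increase.

By (5) and Lemma 4.7(ii), line 4 lowers the level by a factor of at least $C^2$. Line 13 lowers it further. Hence $\theta\le C^{-2}$ in line 6. Furthermore, $1/\theta$ is always a ratio of the kind covered by Lemma 4.5. So over the entire run it takes only $O(\sigma)$ scales.

LEMMA 4.9. *A phase has $O(\sigma)$ iterations of the inner loop.*

*Proof.* Each execution of line 13 replaces $\theta$ by a number at most $\theta^2$. This raises the scale of $1/\theta$. □

LEMMA 4.10. *If the guessed box is valid, the phase does not end in line 9 or line 12.*

*Proof.* By Lemma 4.8 and (5),

$$\delta(y)\le C\theta^2\mu(x)\le C^2\theta^2\delta(x)\le\delta(x).$$

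In addition, $\mu(x')\le C\delta(y)\le C^2\theta^2\mu(x)\le\theta\mu(x)$. □

LEMMA 4.11. *There are $O(n\sigma)$ phases.*

*Proof.* For each $i$, at most one of $x_i^*$ and $s_i^*$ is positive. Define

$$\varphi_i=\log(u_i/x_i^*)\ \text{ if }x_i^*>0,\qquad\varphi_i=\log(v_i/s_i^*)\ \text{ if }s_i^*>0 .$$

These quantities are nonnegative and never increase.

Consider a phase that ends in line 9 or line 12, and let $\Lambda=\log(1/\theta)$ at that moment. By Lemma 4.10, the last guess was invalid. So one of the bounds that GUESS lowered has dropped below the true value. If it is the bound on $x_i^*$, then

$$\theta^2u_i<x_i^*\le u_i\le\sqrt\theta\,u_i^\circ .$$

The case of $s_i^*$ is symmetric. In either case $\varphi_i$ is defined, and two things hold:

* $\varphi_i$ has fallen by at least $\Lambda/2$ during this phase;
* $\varphi_i<2\Lambda$ at the end of this phase.

Charge the phase to the pair $(i,k)$, where $k$ is the scale of $1/\theta$. Thus $2^k\le\Lambda<2^{k+1}$.

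After the first charge to $(i,k)$ we have $\varphi_i<2^{k+2}$. Each later phase charged to this pair lowers $\varphi_i$ by at least $2^{k-1}$. So the pair is charged at most eight times. There are $O(n\sigma)$ pairs. □

**How to jump.** A face query can only set coordinates to zero. We have to decide, from the box alone, which coordinates these should be.

*Proof of Lemma 4.8.* Let $(u,v)$ be the given box. Consider the following linear forms on $T$, one for each coordinate and one for each row of $M$:

$$h\mapsto h_i/u_i,\qquad h\mapsto(Mh)_j/\sqrt\mu .$$

They span the dual space of $T$. Select a basis among them by Lemma 2.1, and let $S$ be the set of indices $i$ whose form $h_i/u_i$ was selected. Put $\tau=8\kappa n^2$.

JUMP computes $z=\Psi(S)$ and then uses an LP call to find $y$ with

$$y\in P,\qquad y\le u,\qquad\|M(y-z)\|_\infty\le\tau\sqrt\mu .\tag{7}$$

If either step is impossible, it returns "fail".

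Suppose that the box is valid. We use the following consequence of Lemma 2.1: if all selected forms have absolute value at most $a$ at some $h\in T$, then all the forms have absolute value at most $2na$ there.

First let $h\in T_S$. The selected forms are bounded by $|h|/\sqrt\mu$ at $h$. Since $s_i^*u_i\le\mu$, we obtain

$$|h_i|\le\frac{2nu_i|h|}{\sqrt\mu},\qquad|s^{*T}h|\le2n^2\sqrt\mu\,|h|\qquad(h\in T_S).\tag{8}$$

In particular, $|\cdot|$ is a norm on $T_S$.

Next, let $h^0\in T$ be the vector with $h_i^0=-x_i^*$ for $i\in S$ on which all other selected forms vanish. The selected forms are bounded by $1$ at $h^0$, because $x^*\le u$. Hence

$$|h^0|\le2n^{3/2}\sqrt\mu,\qquad|s^{*T}h^0|\le2n^2\mu .$$

The point $y^0=x^*+h^0$ lies in $L_S$, and (3) gives $\delta(y^0)\le4\kappa n^3\mu$.

Now take any $w\in L_S$ with $|w-x^*|=\tau\sqrt\mu$. Apply (8) to $h=w-y^0$, which satisfies $|h|\le(\tau+2n^{3/2})\sqrt\mu$. By (3),

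$$\delta(w)\ge\Big(\frac{\tau^2}2-2n^2-2n^2\big(\tau+2n^{3/2}\big)\Big)\mu\ge10\kappa^2n^4\mu>\delta(y^0).$$

The set $\{w\in L_S\mid|w-x^*|\le\tau\sqrt\mu\}$ is compact and contains $y^0$ in its relative interior. On its boundary, $f$ exceeds $f(y^0)$. By convexity, $f$ attains its minimum on $L_S$, and every minimizer lies in this set.

So $z$ exists and satisfies $|z-x^*|\le\tau\sqrt\mu$. Therefore $x^*$ itself satisfies (7), and the LP call succeeds.

Any solution $y$ of (7) has $s^{*T}y\le n\mu$ and

$$|y-x^*|^2\le4n\tau^2\mu=256\kappa^2n^5\mu\le C^2\delta_0 .$$

Thus $y\in U$, and (3) gives $\delta(y)\le n\mu+128\kappa^3n^5\mu\le C\mu$. □

THEOREM 4.12. *Under hypothesis* (H), SOLVE *returns an exact minimizer within the bounds stated in Theorem 3.3.*

*Proof.* The algorithm stops only at a point that Lemma 4.3 has recognized as optimal. By Lemmas 4.9 and 4.11, it stops after $O(n\sigma)$ phases and $O(n\sigma^2)$ inner iterations in total.

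An inner iteration uses $O(n)$ face queries and evaluations, and $O(\sigma)$ LP calls. A phase uses that much again, and $O(n^2\log(n\kappa))$ evaluations in DESCEND. The remaining work is polynomial in $n$ and $\log\kappa$. □

Theorem 3.3 is the case $\rho=\infty$, with $x_0$ any point of $P$.

### 4.3. Self-Concordant Functions.

*Proof of Theorem 3.4.* We use damped steps to reach a point at which (H) holds with $\kappa=16$.

Let $x\in P$ have $f(x)<\infty$, and compute $M$ with $M^TM=\frac14\nabla^2f(x)$. The basic property of self-concordance [17, Theorem 2.1.1] says the following. If $r^2=(y-x)^T\nabla^2f(x)(y-x)<1$, then $y$ is in the domain of $f$, and

$$(1-r)^2\,\nabla^2f(x)\preceq\nabla^2f(y)\preceq(1-r)^{-2}\,\nabla^2f(x).$$

Hence $f$ is $(M,16)$-regular on $\{y\in L\mid|y-x|\le1/4\}$.

Let $C=(64n)^5$ and $\varepsilon=1/(200\sqrt n\,C^2)$. Solve the linear program

$$\omega=\max\Big\{-\nabla f(x)^Th\ \Big|\ x+h\in P,\ \|Mh\|_\infty\le\frac1{8\sqrt n}\Big\}.$$

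Every feasible $h$ has $|h|\le1/8$. So for $0\le\lambda\le1$,

$$f(x+\lambda h)\le f(x)+\lambda\nabla f(x)^Th+\lambda^2/8 .$$

In particular, $\omega$ is finite.

If $\omega>\varepsilon$, move to $x+4\varepsilon h$ for an optimal $h$. This lowers $f$ by at least $2\varepsilon^2$. Recompute $M$ and repeat. Starting from $x_0$, there are at most $\delta(x_0)/(2\varepsilon^2)$ such steps, and they use no face queries.

Eventually $\omega\le\varepsilon$. Then every $h$ with $x+h\in P$ and $|h|\le1/8$ satisfies

$$-\nabla f(x)^Th\le\sqrt n\,\varepsilon<1/128 ,$$

because $h/\sqrt n$ is feasible for the linear program. By (1), $f(x+h)>f(x)$ for all such $h$ with $|h|=1/8$. Therefore any minimizer $x^*$ satisfies $|x^*-x|<1/8$, and

$$\delta(x)\le-\nabla f(x)^T(x^*-x)\le\sqrt n\,\varepsilon\le\frac1{64C^2}.$$

So (H) holds with the current $M$, with $\kappa=16$ and $\rho=1/8$, and with starting point $x$. Theorem 4.12 completes the proof. □

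## 5. Discussion.

For regular and self-concordant objectives, minimizing over a polyhedron takes only polynomially many minimizations over affine subspaces, together with gradient information and linear programming. The bound on face queries depends on $\kappa$ only through $\log\log\kappa$. For the smallest enclosing ellipsoid, it replaces a number of primitive calls exponential in $d$ by one polynomial in $n$. We have not tried to optimize the exponents.

The results have two limitations. First, they count face queries and do not implement them. For ellipsoids in high dimension, an exact face query is itself a difficult algebraic problem, and Theorem 3.5 says that it is the only obstacle apart from linear programming. Second, they say nothing about general AOPs, or about convex functions without curvature bounds. Regularity enters in an essential way in Lemma 4.5, where it lets finitely many parameters control the gaps of all faces.

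The main open question is whether polynomially many face queries and evaluations suffice for *every* differentiable convex function. Convex polynomials of bounded degree are a natural next case, since their gaps are algebraic while their curvature can degenerate at the optimum. Programs with many nonlinear constraints are another.
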